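# The Cost of Obtaining Typed Examples by Tagging

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a Classical Categorial Grammar (CCG), the syntax of a language is stored in the categories of its words. Dudau-Sofronie, Tellier and Tommasi (2003) proposed to learn such grammars from Typed Examples, in which each word comes with its category, stripped of the directions of its operators. They singled out the class $\mathcal{G}_{Type}$, where a word and a type together determine a category, and showed that it generates all the string languages and even all the Structure Languages of CCGs. They also argued that Typed Examples are easier to obtain than parse trees, and suggested building typed corpora with the help of lexical taggers.

We ask whether these two ideas fit together. *Can a grammar always be replaced by an equivalent member of $\mathcal{G}_{Type}$ whose types a tagger can supply without parsing?*

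The answer is no, and the failure can be measured. Roughly, a tagger has perplexity $\kappa$ if it types each sentence of $n$ words correctly with probability at least $\kappa^{-n}$. We choose the equivalent grammar and the finite-state tagger as well as possible, and take the worst case over all initial grammars. The result depends only on the size $\sigma$ of the vocabulary.

| The grammar may be replaced by | Worst-case perplexity |
|---|---|
| any CCG with the same string language | $1$ |
| a member of $\mathcal{G}_{Type}$ with the same string language | between $\sqrt{\sigma}/8$ (for prime $\sigma$) and $\sqrt{\sigma}$ |
| a member of $\mathcal{G}_{Type}$ with the same Structure Language | exactly $\sigma$ |

The lower bounds hold for every tagger that passes a sublinear amount of information between the two halves of a sentence. We also determine the proportion of wrongly typed words in the second case: with $M$ categories, it is of order $1/\log M$.

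Predicting lexical categories before parsing is known as supertagging (Joshi and Srinivas, 1994) and has mostly been studied experimentally. We know of no earlier bound on such taggers that holds for all the grammars of a language. Three formal results are close to ours. Kanazawa (1998) proved that no fixed number of categories per word suffices for all context-free languages, but this says nothing about a tagger that sees the context. Vishnikin and Okhotin (2025) showed that every context-free language can be recognized by replacing each word with a fixed *string* of categories. We show that this becomes impossible with one category per word, even if a finite-state device chooses it. Finally, Crespi Reghizzi and San Pietro (2019) obtained a non-erasing Chomsky–Schützenberger theorem with a number of brackets polynomial in $\sigma$ and independent of the grammar. Our upper bounds use their idea of spreading grammatical information over long blocks of words.

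Section 2 defines taggers and treats unrestricted CCGs. Section 3 proves the main result, and Section 4 draws its consequences for the availability of Typed Examples. Section 5 concludes.

## 2 Taggers for Classical Categorial Grammars

### 2.1 Categories and Canonical Types

We follow the notation of Dudau-Sofronie et al. (2003). Categories are built from basic categories, including the axiom $S$, with two binary operators. The reduction rules are

$$FA:\ /(A,B)\ \ A\to B,\qquad\qquad BA:\ A\ \ \backslash(A,B)\to B .$$

A CCG $G$ is a finite relation between a vocabulary $\Sigma$ and categories. Throughout, $\sigma=|\Sigma|\ge2$ and logarithms are in base 2.

A *parse* is a binary tree recording a reduction of a string of categories to $S$. In a parse of $G$, each leaf also carries a word to which $G$ assigns its category. The strings of words so obtained are the *sentences*, and they form the language $L(G)$. Deleting the categories from the parses of $G$, and keeping the words and rule names, gives the *Structure Language* $FL(G)$.

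The *type* $h(A)$ of a category is defined by $h(A)=A$ for basic $A$ and

$$h(/(A,B))=h(\backslash(A,B))=(h(A),h(B)).$$

A string of types is *correct* for a sentence if it is read off the leaves of one of its parses. The sentence and this string then form a *Typed Example*. A grammar is in $\mathcal{G}_{Type}$ if it never assigns two categories of the same type to the same word.

We call a grammar *forward* if it uses only the operator $/$ and all its arguments are basic. Forward grammars belong to $\mathcal{G}_{Type}$. The languages of CCGs are the context-free languages without the empty word (Bar-Hillel et al., 1960). Each of them has a context-free grammar in strong Greibach normal form, with rules $X\to a$, $X\to aY$ and $X\to aYZ$, which can be read as a forward grammar.

Every internal node of a parse has a functor child and an argument child. The *head* of a node is the position reached by following functor children down to a leaf. Each internal node defines a *link* from its head, the *governor*, to the head of its argument child, the *dependent*. The links form a tree on the positions, called the *dependency tree*. In it, a position and its descendants form an interval.

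### 2.2 Taggers

**Definition 1.** *A* tagger *associates with every $w\in\Sigma^+$ a probability distribution $P(\cdot\mid w)$ on strings of $|w|$ types. Given a grammar $G$, let $s(w)$ be the probability that the output is correct for $w$. The* perplexity *of the tagger for $G$ is*

$$\limsup_{w\in L(G),\ |w|\to\infty} s(w)^{-1/|w|},$$

*and is $1$ if $L(G)$ is finite.*

A *finite-state* tagger has finitely many states and output types, and moves from left to right. At each position it draws a type and a new state. Their distribution depends on the current state and on a window of fixed length starting at this position, truncated at the end of the sentence.

Our upper bounds use finite-state taggers. Our lower bounds hold for a much larger class.

**Definition 2.** *A tagger is* narrow *if there is a function $Q(n)=2^{o(n)}$ with the following property. For every $n$ there are nonnegative measures $\lambda_q(\cdot\mid u)$ and $\rho_q(\cdot\mid v)$, each of total mass at most $1$, such that*

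$$P(\alpha\beta\mid uv)\ \le\ \sum_{q=1}^{Q(n)}\lambda_q(\alpha\mid u)\,\rho_q(\beta\mid v)\tag{1}$$

*for all $u,v\in\Sigma^n$ and all strings $\alpha,\beta$ of $n$ types.*

*Example 1.* A finite-state tagger is narrow with constant $Q$: take for $q$ the state reached in the middle of the sentence and the contents of the window there. The same holds for hidden Markov models and linear-chain random fields with finitely many states and bounded windows. Their two halves are independent once the states and words near the middle are fixed.

A deterministic tagger is narrow if two parties, holding $u$ and $v$, can compute their halves of the output after exchanging $o(n)$ bits. Here $q$ is the transcript of the exchange. This covers bidirectional recurrent networks of fixed size with $o(n)$ bits of precision.

### 2.3 The Class of All CCGs

Without the restriction to $\mathcal{G}_{Type}$, our question has a positive answer.

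**Proposition 1.** *Every context-free language $L\subseteq\Sigma^+$ has a CCG in which the correct string of types is unique and depends only on the length of the sentence. A deterministic finite-state tagger produces it.*

*Proof.* We use the usual construction of an operator grammar, applied to pairs of words (compare Maurer et al., 1983), and hide the nonterminals in the directions of the operators.

Read strings of even length as strings over $\Sigma^2$. Take a grammar in Chomsky normal form over $\Sigma^2$ with the following nonterminals among others. One nonterminal $Z_*$ generates the members of $L$ of even length. For each $c\in\Sigma$, a nonterminal $Z_c$ generates the nonempty strings $w$ of even length with $wc\in L$.

Let $O\ne S$ be basic, and put $T_0=O$ and $T_{i+1}=(O,T_i)$. There are $2^r$ categories of type $T=T_r$. For $r$ large enough, choose among them distinct *codes* $[X,b]$ and $[c]$, for all nonterminals $X$ and all $b,c\in\Sigma$. For all words $a,b,c$, make the following assignments:

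- $\langle a,[X,b]\rangle$ for each rule $X\to ab$;
- $\langle a,\backslash([Y,a],/([Z,b],[X,b]))\rangle$ for each rule $X\to YZ$;
- $\langle b,\backslash([Z_*,b],S)\rangle$, $\ \langle b,\backslash([Z_c,b],/([c],S))\rangle$ and $\langle c,[c]\rangle$;
- $\langle c,S\rangle$ if $c\in L$.

No string of words reduces to $O$, since the last step would need a shorter string reducing to $O$. Hence codes never act as functors. By induction, $w$ reduces to $[X,b]$ exactly when $X\Rightarrow^*wb$, and the types used are then $T,F,T,\dots,F,T$, where $F=(T,(T,T))$. The grammar therefore generates $L$.

The types of a sentence of even length are this alternating string followed by $(T,S)$. For odd length at least 3, it is followed by $(T,(T,S))$ and $T$. A sentence of one word has type $S$. The tagger only has to count modulo 2 and see the end of the sentence coming. □

These types say nothing about the particular sentence, and the entire grammar is left in the directions. The definition of $\mathcal{G}_{Type}$ forbids this.

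## 3 Perplexity of $\mathcal{G}_{Type}$

### 3.1 The Main Result

**Theorem 1.** *Let $G$ be a CCG over $\sigma$ words and let $\varepsilon>0$.*

1. *There is a forward grammar $G'$ with $L(G')=L(G)$ that has a finite-state tagger of perplexity at most $\sqrt\sigma+\varepsilon$.*
2. *There is a grammar $G'\in\mathcal{G}_{Type}$ with $FL(G')=FL(G)$ that has a finite-state tagger of perplexity at most $\sigma+\varepsilon$.*

*Conversely:*

3. *For every prime $\sigma$, there is a linear context-free language $L_\sigma$ over $\sigma$ words such that every narrow tagger for any $G'\in\mathcal{G}_{Type}$ with $L(G')=L_\sigma$ has perplexity at least $\sqrt\sigma/8$. If $G'$ is forward, the perplexity is at least $\sqrt\sigma$.*
4. *For every $\sigma$, there is a CCG $G_\sigma$ over $\sigma$ words such that every narrow tagger for any $G'\in\mathcal{G}_{Type}$ with $FL(G')=FL(G_\sigma)$ has perplexity at least $\sigma$.*

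The lower bounds put no limit on the size of $G'$ or on the order of its categories. Since there is always a prime between $\sigma/2$ and $\sigma$, the order of magnitude $\sqrt\sigma$ is right for every vocabulary.

We first describe the two witnesses. In both, $\Sigma=\mathbb Z/\sigma\mathbb Z$.

*Example 2.* Let

$$L_\sigma=\{x_n\cdots x_1\,y_1\cdots y_n \mid n\ge1,\ \textstyle\sum_i x_i\cdot y_i=0\}.$$

It is generated from $X_0$ by the linear rules $X_{a\cdot b}\to a\,b$ and $X_{r+a\cdot b}\to a\,X_r\,b$.

This language shows where the square root comes from. Group $m$ steps into one rule $X_r\to x\,X_{r'}\,y$ with $|x|=|y|=m$. Split it into $X_r\to x\,X_{r'}Z$ and $Z\to y$, where the new nonterminal $Z$ records $r$, $r'$ and $x$. On reading $x$, a tagger must guess $r$ and $r'$. On reading $y$, it must also guess $x$. This makes $\sigma^{m+4}$ possibilities for $2m$ words.

*Example 3.* Take basic categories $X_r$ and $Y_r$ for $r\in\Sigma$, with $Y_0=S$. The grammar $G_\sigma$ consists of the assignments

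$$\langle a,X_a\rangle,\qquad\langle a,\backslash(X_r,Y_{r+a})\rangle,\qquad\langle a,/(Y_r,X_{r+a})\rangle\qquad(a,r\in\Sigma).$$

Its sentences are the strings $x_n\cdots x_1y_1\cdots y_n$ whose words sum to $0$. Each has the single structure $\tau_n$, where

$$\tau_1=BA(x_1,y_1),\qquad \tau_{i+1}=BA(FA(x_{i+1},\tau_i),y_{i+1}).$$

The language $L(G_\sigma)$ is regular, so a deterministic automaton gives it a forward grammar with a faultless tagger. The cost in part 4 is thus entirely due to keeping the structures.

### 3.2 Upper Bounds

We cut a parse into pieces that meet the sentence in at most two intervals. Tree partitions of this kind are standard (see Frederickson, 1985).

A *piece* is a connected set of positions in the dependency tree. A *hole* of a piece is a position outside it whose governor is inside it. The *segments* of a piece are its maximal intervals.

**Lemma 1.** *Consider a parse of $n$ words in which every position has at most $D$ dependents, and let $m\ge1$. The positions can be partitioned into at most $2(D+1)\lceil n/m\rceil$ pieces with the following properties. Each piece is a single position or has at most one hole. Each piece has at most two segments, and each segment has length at most $m$.*

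*Proof.* Let $t=\lceil n/m\rceil$. Mark the $t$ positions $1,m+1,2m+1,\dots$, the lowest common ancestors of pairs of them, and the root of the dependency tree. The marked set has at most $2t$ elements and is closed under lowest common ancestors.

The pieces are the marked positions, taken singly, and the connected components of the unmarked positions. The top of a component has a marked governor, so there are at most $2tD$ components.

The holes of a component are marked. If there were two, their lowest common ancestor would be marked and would lie in the component, which is impossible. A component is therefore an interval from which at most one subinterval has been removed. Its segments contain no marked position, so they are shorter than $m$. □

**Lemma 2.** *Let $c,m\ge1$ be integers, let $\theta\ge0$, and let $f$ be a partial function. Suppose that every sentence of length $n$ of a grammar has a Typed Example that can be cut into at most $c\lceil n/m\rceil$ intervals of length at most $m$, such that:*

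- *the types on each interval are $f(x,z,\ell)$, where $x$ is the string of words of the interval, $z$ is some string of at most $m$ words, and $\ell\in\{1,\dots,c\}$ is some label;*
- *the lengths of the strings $z$ sum to at most $\theta n$.*

*Then the grammar has a finite-state tagger of perplexity at most $\sigma^\theta\,(cm(m+1))^{c/m}$.*

*Proof.* The tagger draws uniformly a length in $\{1,\dots,m\}$ for $x$, a length in $\{0,\dots,m\}$ for $z$, a label $\ell$, and then the words of $z$. It reads $x$ in its window, outputs $f(x,z,\ell)$ over the next $|x|$ positions, and starts again. If a draw makes no sense, it outputs arbitrary types. All the draws match the given decomposition with probability at least $(cm(m+1))^{-c\lceil n/m\rceil}\sigma^{-\theta n}$. □

If $c$ does not depend on $m$, this bound tends to $\sigma^\theta$ as $m$ grows.

*Proof of Theorem 1, part 1.* Let $\Gamma$ be a grammar for $L(G)$ in strong Greibach normal form. We define a context-free grammar $\Gamma_m$ with the same axiom. Below, $x$ and $y$ range over nonempty strings of at most $m$ words, and derivations are those of $\Gamma$.

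- (i) Whenever $X\Rightarrow^*x\eta$, where $\eta$ is a string of at most two nonterminals, take the rule $X\to x\eta$.
- (ii) Whenever $X\Rightarrow^*xYy$, take the rules $X\to xYZ$ and $Z\to y$. Here $Z$ is the new nonterminal $[X,Y,x,\bullet]$ if $|x|\le|y|$, and $[X,Y,\bullet,y]$ otherwise.

The rules of $\Gamma$ are among those of kind (i). Conversely, suppose that $X\to xYZ$ and $Z\to y$ are rules with the same new nonterminal $Z$. If $Z=[X,Y,x,\bullet]$, the presence of the second rule shows that $X\Rightarrow^*xYy$. If $Z=[X,Y,\bullet,y]$, the presence of the first shows it. Hence $\Gamma_m$ generates $L(G)$.

We turn $\Gamma_m$ into a forward grammar $G'$. Each word $a$ receives a new basic category $[a]$. For each rule $X\to a_1\cdots a_r\eta$, the word $a_1$ also receives the category that takes $[a_2],\dots,[a_r]$ and then the symbols of $\eta$ on its right, with result $X$. Then $L(G')=L(G)$.

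Apply Lemma 1, with $D=2$, to a parse of a sentence in $\Gamma$. The top of each piece is its leftmost position. A piece with one segment is therefore an application of a rule of kind (i), and a piece with two segments is an application of a pair of rules of kind (ii). We obtain a parse of $G'$ with one rule of $\Gamma_m$ per segment.

The rule used on a segment is determined by three things: the words of the segment, a label giving the form of the rule and the nonterminals of $\Gamma$ involved, and the words $z$ of the other segment if they are the ones recorded in $Z$. Otherwise we take $z$ empty. The number of labels does not depend on $m$. Only the shorter segment of a piece is recorded, so the lengths of the strings $z$ sum to at most $n/2$. Lemma 2 applies with $\theta=1/2$. □

*Proof of Theorem 1, part 2.* A piece of a parse of $G$ determines a *fragment*. To form it, take the subtree at the highest node headed by the top of the piece. Then, for each hole, replace the highest node headed by that hole with a leaf carrying only its category. Let $\Phi_m$ be the set of fragments of all pieces that are single positions, or that have at most one hole and at most $2m$ positions. This set is finite.

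The basic categories of $G'$ are $S$ and two kinds of new symbols:

- $[\varphi,j]$, for the $j$-th word of a fragment $\varphi\in\Phi_m$;
- $[Y,FA]$ and $[Y,BA]$, for each subcategory $Y$ of $G$.

The second kind follows the splitting of categories by direction used by Dudau-Sofronie et al. (2003).

The $j$-th word of $\varphi$ receives a category with one argument for each internal node of $\varphi$ that it heads, taken from bottom to top. The operator is $/$ at an $FA$ node and $\backslash$ at a $BA$ node. The argument is $[\varphi,i]$ if the argument child is headed by the $i$-th word. It is $[Y,r]$ if that child is a hole of category $Y$ and the rule is $r$. The final result is $[\varphi,j]$, unless the word heads the whole fragment. In that case, if the root of $\varphi$ has category $X$, we make one assignment for each of the results $[X,FA]$ and $[X,BA]$, and one with result $S$ if $X=S$.

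All arguments are basic, and each basic category occurs as an argument under at most one of the two operators. A type therefore determines its category, and $G'\in\mathcal{G}_{Type}$.

A parse of $G$ cut into fragments of $\Phi_m$, for instance into single words, can be relabelled as a parse of $G'$ with the same structure. Conversely, in a parse of $G'$ every word consumes all its arguments, and $[\varphi,i]$ is the final result of only one assignment. So a subtree with root $[X,r]$, or with root $S=X$, begins with a copy of a fragment with root $X$. Each hole of category $Y$ in this copy is filled by a subtree with root $[Y,FA]$ or $[Y,BA]$. By induction, the subtree has the structure of a reduction to $X$ in $G$. Hence $FL(G')=FL(G)$.

It remains to avoid guessing the shapes of the fragments. The *frontier* of a fragment consists of its root category and its sequence of words and hole categories. Choose one representative in $\Phi_m$ for each frontier that occurs. Given a sentence, cut one of its parses in $G$ by Lemma 1, with $D$ the largest number of arguments of a category of $G$. Replace each fragment by the representative of its frontier. This gives another parse of the same sentence, which we relabel as a parse of $G'$.

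The types on a segment are now determined by its words, the words $z$ of the other segment of its piece (if any), and a label. The label gives the root category, the hole categories, the place of the segment among the holes, and the result chosen for the head of the fragment. The number of labels depends only on $G$, and the lengths of the strings $z$ sum to at most $n$. Lemma 2 applies with $\theta=1$. □

### 3.3 Lower Bounds

Fixing the categories does not fix the parse, and the construction of Vishnikin and Okhotin (2025) shows that the remaining freedom can simulate lexical choice. We must bound this freedom independently of the grammar.

Consider a parse with $2n$ leaves. The *label* of a link consists of its rule and the category of its argument child. A link *covers the gap* $i$ if one of its ends is at most $i$ and the other is greater than $i$. The nodes of these links all dominate positions $i$ and $i+1$, so they lie on one path. Let $W_i$ be the list of their labels, from the lowest node to the highest.

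**Definition 3.** *The* interface *of the parse is the pair $W=(W_n,e)$, where $e$ is the number of links whose governor is in the left half.*

**Lemma 3.** *Let $U,V,U',V'$ be strings of $n$ categories. If $UV$ and $U'V'$ have parses with the same interface, then $UV'$ reduces to $S$.*

*Proof.* Let $W_n=(r_1,A_1),\dots,(r_p,A_p)$, and let $\nu_1,\dots,\nu_p$ be the corresponding nodes of the first parse. The node $\nu_j$ has a category $B_j$ and spans a suffix $U_j$ of $U$ and a prefix $V_j$ of $V$. Primes denote the same objects in the second parse. We prove by induction that

$$U_jV'_j\text{ reduces to }B_j\text{ if }r_j=FA,\text{ and to }B'_j\text{ if }r_j=BA.$$

The node $\nu_1$ is the lowest node that meets both halves, so its children span $U_1$ and $V_1$. The same holds in the second parse. Both nodes use the same rule and the same argument category, which gives the claim for $j=1$.

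For the induction step, assume $r_j=FA$. The other case is the mirror image, with the two parses exchanged. The head of $\nu_j$ is on the left. At a node strictly between $\nu_j$ and $\nu_{j+1}$, the heads of the two children are on the same side. Going up from $\nu_j$, we see that this side is always the left, and that the child off the path lies entirely in the left half.

Consequently, the child of $\nu_{j+1}$ on the path spans $U_{j+1}V_j$. Writing $U_{j+1}=XU_j$, we find that $XB_j$ reduces to the category $C$ of this child. By the induction hypothesis, $U_{j+1}V'_j$ reduces to $C$.

The same analysis of the second parse shows that $V'_{j+1}=V'_jY'$, where $Y'$ is spanned by the right child of $\nu'_{j+1}$. There are two cases.

- If $r_{j+1}=FA$, then $C=/(A_{j+1},B_{j+1})$ and $Y'$ reduces to $A_{j+1}$.
- If $r_{j+1}=BA$, then $C=A_{j+1}$ and $Y'$ reduces to $\backslash(A_{j+1},B'_{j+1})$.

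The claim for $j+1$ follows in both cases.

Finally, suppose that $r_p=FA$, the other case again being symmetric. Above $\nu_p$ and $\nu'_p$, only material from the left half is added. So $V'_p=V'$, and $U=XU_p$ for some $X$ such that $XB_p$ reduces to $S$. Hence $UV'$ reduces to $S$. □

**Definition 4.** *A set of parses with $2n$ leaves has* spread *at most $K$ if there are weights $\omega(W)>0$ such that, for every string $U$ of $n$ categories:*

- *the sum of $\omega(W)$ over the distinct interfaces of the parses in the set with left half $U$ is at most $K$;*
- *the sum of $1/\omega(W)$ over the distinct interfaces of those with right half $U$ is at most $K$.*

**Lemma 4.** *The set of all parses with $2n$ leaves has spread at most $8^n$. The parses of a forward grammar have spread at most $1$.*

*Proof.* We decode marks on the words with a stack, as in the encodings of dependency trees by Amini et al. (2023) and Gómez-Rodríguez et al. (2023).

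Let the left half be $C_1\cdots C_n$. Mark position $i$ with its number $e_i$ of dependents, and with a bit $t_i$ equal to $1$ exactly when it has a governor on its right. We claim that the categories and the marks determine $W_0,\dots,W_n$. The list $W_0$ is empty.

The first $e_i$ arguments of $C_i$, with their operators, give the labels of the links governed by $i$, from bottom to top. If $t_i=1$, the link from the governor of $i$ lies above these. Its label consists of $BA$ and what remains of $C_i$ after the $e_i$ applications.

A link passing strictly over $i$ is higher than every link with an end at $i$. Indeed, $i$ lies in a child of its node without heading that child, so all the links at $i$ are made inside that child.

Thus $W_i$ is obtained from $W_{i-1}$ by two operations at the low end of the list. First we delete the links that join $i$ to earlier positions. Then we insert those that join it to later positions, whose labels and order are known.

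Let $d_i$ be $1-t_i$ plus the number of backward arguments among the first $e_i$ arguments of $C_i$. If $i$ has a governor, exactly $d_i$ links must be deleted. Otherwise $i$ heads the whole parse, no link passes over it, and all the $d_i-1$ entries of $W_{i-1}$ must be deleted. In either case we delete $d_i$ entries, or the whole list if it is shorter. This proves the claim.

Put $\omega(W)=2^{n-e}$. Since $e=e_1+\dots+e_n$, summing over all marks bounds the first sum of Definition 4 by

$$2^n\Big(2\sum_{j\ge0}2^{-j}\Big)^n=8^n.$$

Symmetrically, the interface is determined by the right half and its mirror-image marks. The right half governs $e'=2n-1-e$ links, and $1/\omega(W)=2^{n-1-e'}$. So the second sum is also at most $8^n$.

In a parse of a forward grammar, each word consumes all its arguments, and each position but the first has its governor on the left. The marks are forced, so either half determines the interface, and we take $\omega=1$. □

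The next lemma counts the rectangles that meet a given row or column, in the spirit of the bipartite degree of Fishburn and Hammer (1996).

**Lemma 5.** *Let $G$ assign at most $k$ categories of any one type to any one word, and let its parses with $2n$ leaves have spread at most $K$. Let $I_W$ and $J_W$ be the sets of left and right halves of the sentences of length $2n$ that have a parse with interface $W$. If $|I_W||J_W|\le R$ for all $W$, then every tagger satisfying (1) has*

$$\sum_{w\in L(G),\ |w|=2n}\sqrt{s(w)}\ \le\ Q(n)\,k^nK\,\sigma^n\sqrt R .$$

*Proof.* Let $f_q(u,W)$ be the $\lambda_q(\cdot\mid u)$-measure of the set of type strings that occur on the left half of some parse of $G$ with left words $u$ and interface $W$. Define $g_q(v,W)$ in the same way from $\rho_q$. These numbers vanish unless $u\in I_W$ and $v\in J_W$, respectively. By (1),

$$s(uv)\le\sum_{q,W}f_q(u,W)\,g_q(v,W).$$

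A string of $n$ words and a string of $n$ types are compatible with at most $k^n$ strings of categories. Hence

$$\sum_W\omega(W)f_q(u,W)\le k^nK,\qquad\sum_W\frac{g_q(v,W)}{\omega(W)}\le k^nK .$$

We use the subadditivity of the square root, then the Cauchy–Schwarz inequality over $u$ and $v$, and then the same inequality over $W$:

$$\begin{aligned}
\sum_{u,v}\sqrt{s(uv)}
&\le\sum_{q,W}\Big(\sum_{u\in I_W}\sqrt{f_q(u,W)}\Big)\Big(\sum_{v\in J_W}\sqrt{g_q(v,W)}\Big)\\
&\le\sqrt R\,\sum_{q,W}\Big(\sum_uf_q(u,W)\Big)^{1/2}\Big(\sum_vg_q(v,W)\Big)^{1/2}\\
&\le\sqrt R\,\sum_q\Big(\sum_{u,W}\omega(W)f_q(u,W)\Big)^{1/2}\Big(\sum_{v,W}\frac{g_q(v,W)}{\omega(W)}\Big)^{1/2}\\
&\le\sqrt R\;Q(n)\,\sigma^nk^nK. \qquad\square
\end{aligned}$$

*Proof of Theorem 1, part 3.* Let $G'\in\mathcal{G}_{Type}$ generate the language $L_\sigma$ of Example 2. By Lemma 3, $uv\in L_\sigma$ for all $u\in I_W$ and $v\in J_W$. Read the halves as vectors $(x_1,\dots,x_n)$ and $(y_1,\dots,y_n)$ over the field with $\sigma$ elements. Then $I_W$ and $J_W$ span orthogonal subspaces, whose dimensions sum to at most $n$. So

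$$|I_W||J_W|\le\sigma^n.\tag{2}$$

This is the classical rectangle bound for the inner product (see Kushilevitz and Nisan, 1997).

There are at least $\sigma^{2n-1}$ sentences of length $2n$. Let $w$ be uniform among them. Lemmas 4 and 5, with $k=1$, give

$$\mathbb E\sqrt{s(w)}\ \le\ \sigma\,Q(n)\,\kappa^{-n},\tag{3}$$

where $\kappa=\sqrt\sigma/8$ in general and $\kappa=\sqrt\sigma$ if $G'$ is forward. Some sentence of length $2n$ therefore satisfies $s(w)^{-1/(2n)}\ge\kappa\,(\sigma Q(n))^{-1/n}$. The right-hand side tends to $\kappa$. □

*Proof of Theorem 1, part 4.* Let $G'\in\mathcal{G}_{Type}$ have the Structure Language of the grammar $G_\sigma$ of Example 3. Every parse of $G'$ with $2n$ leaves has the shape $\tau_n$. Its categories are thus of the form

$$x_1:A_1,\qquad y_i:\backslash(A_i,B_i),\qquad x_{i+1}:/(B_i,A_{i+1}),\qquad\text{with }B_n=S.\tag{4}$$

All its links cover the middle gap, and its interface lists $A_1,B_1,\dots,B_{n-1},A_n$. Either half of the string of categories determines this list, so the spread is at most $1$.

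Conversely, the interface determines all the categories. Two different sentences cannot be parsed with the same string of categories. Otherwise we could copy a single differing word from one into the other, and obtain a sentence with nonzero sum. So $|I_W||J_W|\le1$.

There are $\sigma^{2n-1}$ sentences of length $2n$, and Lemma 5 gives (3) with $\kappa=\sigma$. We conclude as before. □

If we allow $k$ categories per word and type, the same proofs give the lower bounds $\sqrt\sigma/(8k)$ and $\sigma/k$. In particular, no fixed $k$ suffices for Proposition 1 over all vocabularies.

## 4 Availability of Typed Examples

### 4.1 Errors per Word

Inequality (3) concerns average sentences. For prime $\sigma\ge67$ we have $\sqrt\sigma>8$, so a narrow tagger types a random sentence of $L_\sigma$ correctly with exponentially small probability.

Taggers are more often judged word by word. The *number of errors* of an output is the least number of types that must be changed to make it correct. Below, $M$ counts the distinct categories assigned to words. In parts 2 and 3, probabilities are over a uniform sentence of length $2n$ and the choices of the tagger.

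**Theorem 2.**

1. *Let $L\subseteq\Sigma^+$ be context-free. For every sufficiently large $M$, some grammar in $\mathcal{G}_{Type}$ for $L$ with at most $M$ categories has a tagger that makes $O(1+n/\log M)$ errors on each sentence of length $n$. The constant depends only on $L$, and the tagger gives each word one fixed type.*
2. *For every prime $\sigma\ge67$ there is $\gamma>0$ with the following property. For any grammar in $\mathcal{G}_{Type}$ for $L_\sigma$ with at most $M$ categories, $M\ge2$, every narrow tagger errs on more than a fraction $\gamma/\log M$ of the words, with probability $1-2^{-\Omega(n)}$.*
3. *Let $\varepsilon>0$. For any grammar in $\mathcal{G}_{Type}$ with the Structure Language of $G_\sigma$, every narrow tagger errs on at least a fraction $1-1/\sigma-\varepsilon$ of the words, with probability $1-2^{-\Omega(n)}$.*

*Proof.* (1) The grammar built for part 1 of Theorem 1 has $2^{O(m)}$ categories, so we can take $m$ proportional to $\log M$. In the parse constructed there, every word $a$ that does not begin a segment has the category $[a]$. By Lemma 1, the tagger $a\mapsto[a]$ makes at most $12\lceil n/m\rceil$ errors.

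(2) Let $H$ be the binary entropy function. Choose $0<\gamma\le1/2$ with $H(\gamma)+\gamma<\log(\sqrt\sigma/8)$, and put $\delta=\gamma/\log M$. Let $s_\delta(w)$ be the probability of at most $2\delta n$ errors on $w$.

Modify the tagger as follows. Independently at each position, with probability $\delta$, replace its output by a uniformly chosen type of a category of the grammar. The new tagger satisfies (1) with the same $Q$, since the same modification can be applied to each $\lambda_q$ and $\rho_q$.

It repairs $d$ given errors and changes nothing else with probability at least $(\delta/M)^d(1-\delta)^{2n-d}$. This quantity decreases with $d$. The success probability of the new tagger is therefore at least

$$s_\delta(w)\,2^{-2n(H(\delta)+\delta\log M)}\ \ge\ s_\delta(w)\,2^{-2n(H(\gamma)+\gamma)}.$$

Applying (3) to it gives

$$\mathbb E\,s_\delta(w)\le\mathbb E\sqrt{s_\delta(w)}\le\sigma\,Q(n)\Big(\frac{8\cdot2^{H(\gamma)+\gamma}}{\sqrt\sigma}\Big)^n=2^{-\Omega(n)}.$$

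(3) If a category labels a node of a parse, all the strings of words that reduce to it have the same sum, because each can be substituted at that node. So in (4), the category $B_i$ determines

$$p_i=x_1+y_1+\dots+x_i+y_i .$$

A word and a type determine a category. Hence, for $1\le i<n$, a given type on the word $x_{i+1}$ can be right for at most one value of $p_i$.

Given the left half $u$ of a uniform sentence, the sums $p_1,\dots,p_{n-1}$ are independent and uniform. Fix $u$ and a string $\alpha$ of $n$ types. By Hoeffding's inequality, $\alpha$ agrees with the left half of some correct string in more than $(1/\sigma+\varepsilon)n$ places with probability $2^{-\Omega(n)}$, uniformly in $u$ and $\alpha$.

By (1), the tagger outputs $\alpha$ on the left with probability at most $\sum_q\lambda_q(\alpha\mid u)$, whatever the right half is. So it reaches this many agreements on the left with probability at most $Q(n)2^{-\Omega(n)}$. The same argument applies on the right, with $y_i$ in place of $x_{i+1}$. □

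When only the string language is kept, the error rate can thus be made arbitrarily small, but in the worst case a rate $\delta$ costs $2^{\Theta(1/\delta)}$ categories. When the structures are kept, no enlargement of the grammar raises the accuracy above $1/\sigma$.

### 4.2 Categories Chosen by a Transducer

So far the grammar had to generate the language by itself. In the theorem of Vishnikin and Okhotin (2025), a homomorphism first maps the words to categories, and only its images are tested. One might hope to make this map length-preserving by letting it see the context.

**Proposition 2.** *Let $\sigma\ge67$ be prime. Let $\pi$ map each string of words to a string of categories of the same length, so that $w\in L_\sigma$ exactly when $\pi(w)$ reduces to a fixed target category. Then two parties holding the halves of a string of length $2n$ must exchange $\Omega(n)$ bits to compute their halves of $\pi$ deterministically. In particular, no deterministic finite-state tagger computes $\pi$.*

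*Proof.* Lemma 3 and the first statement of Lemma 4 hold for any fixed target, since their proofs do not use that $S$ is basic.

The inputs with a given transcript form a product set, on which each half of $\pi(uv)$ depends only on the corresponding half of the input. Let $I_W$ and $J_W$ be the sets of halves of those inputs in this set whose image has a parse with interface $W$. Lemma 3 again gives (2). By the Cauchy–Schwarz inequality and Lemma 4, the number of sentences with this transcript is at most

$$\sum_W|I_W||J_W|\le\sigma^{n/2}\Big(\sum_W\omega(W)|I_W|\Big)^{1/2}\Big(\sum_W\frac{|J_W|}{\omega(W)}\Big)^{1/2}\le8^n\sigma^{3n/2}.$$

There are therefore at least $\sigma^{-1}(\sqrt\sigma/8)^n$ transcripts. □

## 5 Conclusion

The restriction that defines $\mathcal{G}_{Type}$ costs nothing in expressive power, but it changes how hard the types are to obtain. Every context-free language without the empty word has a CCG whose types a finite automaton supplies. Within $\mathcal{G}_{Type}$, the worst-case uncertainty of a tagger is $\frac12\log\sigma$ bits per word, up to an additive constant. If the Structure Language must be preserved, it is exactly $\log\sigma$ bits, as much as for a uniformly random word.

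This can be compared with the theorem of Safiullin (2007), by which every such language has a Lambek grammar with one category per word and a suitable target category. There, no tagger is needed. With application alone, Proposition 2 shows that even a finite-state view of the context is not enough.

We have not closed the factor 8 between parts 1 and 3 of Theorem 1, except for forward grammars. In particular, we do not know whether every context-free language over two words has a grammar in $\mathcal{G}_{Type}$ with a faultless finite-state tagger. Our lower bounds are also worst-case statements about formal languages. They do not apply to taggers that attend to the whole sentence, nor to types supplied by a semantic environment.
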